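# LOGARITHMIC MEMORY OF LATTICE DECODING: REGULAR SOFTMAX DECODERS AT TYPICAL TEMPERATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random-shift lattice generates $K$ answers from one random number, so the answers stay dependent however long they grow. We ask whether this dependence can change batch success when correctness is settled late. We work in exact arithmetic with regular softmax decoders: the range of next-token logits is bounded above and below, and along the greedy path the leading token is ordered first and has a fixed margin. Fix $K$, a compact temperature range, and any correctness rule that reads $T$ tokens and does not depend on temperature. We prove that abandoning the lattice after $h$ tokens and finishing the answers independently changes batch success by at most $CTe^{-ch}$, on average over temperature. The constants do not depend on the rule or the length, and no Markov or mixing assumption is needed. At most temperatures, therefore, the lattice can appreciably help or hurt only if the first $O(\log T)$ tokens already predict correctness. The logarithm is necessary for every regular decoder. So is the restriction to most temperatures: a rule designed for one temperature can make the dependence matter for a linear number of tokens. The results are asymptotic, and the constants are not explicit.

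## 1 INTRODUCTION

Arithmetic decoding turns a point of the unit interval into an answer. Lattice decoding applies it to $K$ equally spaced points with a common random shift (Vilnis et al., 2023; Li et al., 2026). Every answer has the correct distribution, but the probability that some answer is correct, pass@K, may differ from its value under independent (IID) sampling.

Anonymous (2027) expresses this difference through the overlaps of shifted copies of the set of successful points. That paper shows that the effect can have either sign. It measures a gain on short multiple-choice answers and no supported gain on long mathematical solutions, and it leaves the cause of this contrast unidentified.

For long answers, the overlap formula is difficult to use. The successful set can have exponentially many components, and alignments at any scale may contribute. The lanes (individual generations) also never receive fresh randomness. Whether they eventually behave like independent samples is thus a real question.

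We answer it for regular softmax decoders (Definition 1), with $K$ fixed. For every rule that reads $T$ tokens, and at most temperatures, the lattice performs almost exactly as if its lanes became independent after $O(\log T)$ tokens. The statement covers all $K$ lanes jointly, as pass@K and majority voting require. Only one parameter is averaged, and all lanes and rounds share it. Table 1 summarizes the upper and lower bounds.

Table 1: How many initial tokens account for the lattice's effect on pass@K? All entries concern a regular decoder, fixed $K\ge2$, and rules that read $T$ tokens.

| Success rule | Temperatures | Tokens | Result |
|---|---|---|---|
| Any fixed rule | Most, in a compact range | $O(\log T)$ suffice | Theorem 1 |
| Some fixed rule | All, in that range | $\Omega(\log T)$ needed | Theorem 2(i) |
| Some rule built for one temperature | That temperature | $\Omega(T)$ needed | Theorem 2(ii) |

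**Related work.** Vilnis et al. (2023) prove unbiasedness, bounds on prefix counts, and variance reduction for step functions aligned with the lattice. Li et al. (2026) give a union-bound ceiling for pass@K and report empirical gains. These results and the overlap formula of Anonymous (2027) do not determine how much of an answer the coupling affects.

Our main estimate is a multilinear smoothing inequality for functions that are constant along families of plane curves. Joly et al. (1995) proved a qualitative result for three smooth families. Christ (2020; 2022) proved quantitative results for three and, under further hypotheses, four analytic families. From that work we borrow the reduction to one scale and the removal of a factor by Cauchy–Schwarz. The induction is also modeled on the weak-mixing argument of Bergelson (1987). The smoothing theorems do not apply here, since we have arbitrarily many families and they are not differentiable in the transverse direction. Our proof uses this roughness as its source of cancellation.

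For independent binary tokens, our curves form Katok's foliation (Milnor, 1997). Their velocities are Takagi-type functions (Hata & Yamaguti, 1984).

## 2 Regular decoders and released lattices

We measure the duration of a coupling by switching it off. This section specifies the decoders and the comparison sampler.

### 2.1 Softmax decoders

Each prefix $a$ has available tokens $1,\dots,m(a)$, in a fixed order, with logits $\ell_i(a)$. At inverse temperature $\beta>0$,
$$q_\beta(i\mid a)=\frac{e^{\beta\ell_i(a)}}{\sum_j e^{\beta\ell_j(a)}}.$$
The logits may depend arbitrarily on the whole prefix. Write $P_\beta(a)$ for the probability of prefix $a$.

**Definition 1 (Regular decoder).** *A decoder is regular with parameters $V,B,\gamma>0$ if:*

*(i) at every prefix, $2\le m(a)\le V$ and $\gamma\le\max_i\ell_i(a)-\min_i\ell_i(a)\le B$;*

*(ii) at every prefix of the path $111\cdots$, the logit of token $1$ exceeds every other logit by at least $\gamma$.*

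With decreasing-probability order, (ii) says that greedy decoding meets no near ties. Off that single path, ties and arbitrary fixed orders are allowed. So is top-$k$ filtering. We treat paths as infinite: stopped paths can be padded with binary tokens having logits $(\gamma,0)$. Forced tokens can be deleted, in which case lengths count the remaining tokens.

Fix $K\ge2$ and a compact interval $I\subset(0,\infty)$ of positive length. Throughout, $C,c>0$ and implicit constants depend only on $V,B,\gamma,K,I$. Their values may change between occurrences.

### 2.2 Releasing the lanes

The code point of a path $y$ is
$$F_\beta(y)=\sum_{t\ge1}P_\beta(y_{<t})\sum_{i<y_t}q_\beta(i\mid y_{<t}).\tag{1}$$
The paths extending $a$ fill an interval of length $P_\beta(a)$, called the *cell* of $a$. Its depth is the length $|a|$ of the prefix. The arithmetic decoder $D_\beta$ inverts $F_\beta$, with any convention at endpoints. The lattice generates
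$$Y^r=D_\beta\big((S+(r-1)/K)\bmod1\big),\qquad S\sim\mathrm{Unif}[0,1),\quad r=1,\dots,K.$$

**Definition 2 (Released lattice).** *The lattice released at $h$ generates paths $\widehat Y^1,\dots,\widehat Y^K$ as follows. Lane $r$ copies the first $h$ tokens of $Y^r$. The lanes then continue independently under $q_\beta$.*

Both samplers preserve every path marginal.

## 3 Success geometry at typical temperatures

At most temperatures, release after logarithmically many tokens has almost no effect on a fixed rule. We state this result, derive its consequences for batch success, and show that its order is optimal.

### 3.1 Logarithmically many tokens account for the coupling

**Theorem 1 (Logarithmic memory).** *Consider a regular decoder and integers $h,T\ge1$. Let $f_1,\dots,f_K$ be any $[-1,1]$-valued functions of the first $T$ tokens that do not depend on $\beta$. Then*
$$\int_I\Big|\mathbb E_\beta\prod_{r=1}^Kf_r(Y^r)-\mathbb E_\beta\prod_{r=1}^Kf_r(\widehat Y^r)\Big|\,d\beta\ \le\ CTe^{-ch}.\tag{2}$$

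The absolute value is inside the integral. Gains at one temperature do not cancel losses at another.

For a success rule, let $s$ be the individual success probability at $\beta$. Let $p_{\rm lat}$ be lattice pass@K, and let $p_{\rm IID}=1-(1-s)^K$. Define the early forecast
$$Z_h=\mathbb P_\beta(\text{success}\mid\text{first }h\text{ tokens}).$$
Its variance is a property of a single lane.

**Corollary 1 (Only early predictability matters).** *Fix a regular decoder and a success rule that reads $T$ tokens and does not depend on $\beta$. Let $0<\varepsilon<1$ and $h\ge C\log(2T/\varepsilon)$. For all $\beta\in I$ outside a set of measure at most $\varepsilon$,*
$$|p_{\rm lat}-p_{\rm IID}|\le\binom K2\operatorname{Var}_\beta(Z_h)+\varepsilon.\tag{3}$$

The bound limits gains and losses alike. If the opening tokens say little about correctness, the lattice is nearly equivalent to IID sampling at most temperatures, however the rule treats the rest of the answer.

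The exceptional temperatures depend on the rule, but countably many rules can be handled together. Take $\varepsilon=T^{-2}$ and apply the Borel–Cantelli lemma. For a fixed regular decoder and almost every $\beta\in I$, every computable sequence of success rules then satisfies (3) for all sufficiently large $T$, with $h=O(\log T)$.

**Corollary 2 (Joint law of extracted answers).** *For a regular decoder, let a map that does not depend on $\beta$ extract one of $M$ answers from the first $T$ tokens. The total variation distance between the joint laws of the $K$ extracted answers under the lattice and the released lattice has integral over $I$ at most $CM^KTe^{-ch}$.*

The conclusion therefore extends to majority voting and to every other bounded score of the extracted answers.

### 3.2 The logarithm and the exceptional temperatures are necessary

A long answer reveals the temperature that generated it. A rule can use this information to recover the code point to polynomial accuracy.

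**Theorem 2 (Matching lower bounds).** *Fix a regular decoder and $T\ge2$.*

*(i) There are two success rules, reading $T$ tokens and not depending on $\beta$, with the following properties. For every $\beta\in I$ and $h\le c\log T$, both satisfy $\mathbb E_\beta|Z_h-1/K|=O(T^{-1/6})$. The first has $p_{\rm lat}=1-O(T^{-1/6})$, and the second has $p_{\rm lat}=1/K+O(T^{-1/6})$.*

*(ii) For each single $\beta\in I$, there are two rules with the same properties at that $\beta$, for all $h\le cT$ and with errors $O(e^{-cT})$.*

For these rules, both IID sampling and the released lattice have pass@K close to $1-(1-1/K)^K$. The lattice itself nearly attains the largest or smallest value compatible with the marginals.

### 3.3 Why late alignments disappear

As $\beta$ varies, the code point of each path moves. Different lanes usually move at different velocities (Lemma 2), which destroys fine-scale correlations between pairs of lanes.

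Distinct velocities do not suffice for three or more lanes. Suppose lane $r$ read the exactly linear coordinate $S-v_r\beta$. Oscillations with frequencies $\xi_r$ would then stay aligned whenever $\sum_r\xi_r=\sum_r\xi_rv_r=0$.

The actual velocity is far from affine at every scale (Lemma 3). Changing temperature therefore breaks additive relations among nearby code points. As a result, the product of an oscillating function and its own translate usually oscillates too (Lemma 4). This allows Cauchy–Schwarz to remove the lanes one at a time while retaining an oscillating factor. Appendix A gives the proofs.

## 4 Limitations

The constants come partly from a compactness argument and deteriorate with $K$ and the regularity parameters. We obtain no numerical bound at the lengths used in current experiments. The theorem supplies a mechanism consistent with the contrast reported by Anonymous (2027), but does not establish its cause.

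Finite precision and filters whose support changes with temperature, including top-$p$, are not covered. Theorem 1 makes no claim at a prescribed temperature. It also does not guarantee that the lattice is at least as good as IID, since dependence among the early tokens can still hurt.

## 5 Conclusion

For regular softmax decoders and fixed batch size, the effect of a lattice on any fixed success rule is, at most temperatures, almost entirely an effect on the first $O(\log T)$ tokens. This order is optimal. At those temperatures, a substantial gain on long answers requires that their openings predict correctness.

## A Proofs

We first establish regularity, separation, and roughness of code-point velocities. These give an estimate at one scale, which we sum to prove Theorem 1. The corollaries and lower bounds follow in Appendices A.7 and A.8.

### A.1 Notation and motion of code points

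Write $\mathbb T=\mathbb R/\mathbb Z$, and regard functions and cells on $\mathbb T$ as periodic on $\mathbb R$. Fix a compact interval $I^+\subset(0,\infty)$ containing $I$ in its interior.

Call a decoder *bounded* if every prefix has between $2$ and $V$ tokens and logit range at most $B$. There are constants $0<\theta_0\le\theta<1$ such that $\theta_0\le q_\beta(i\mid a)\le\theta$ for all bounded decoders and $\beta\in I^+$. For $0<d<1$, the maximal cells of length at most $d$ tile $[0,1]$. They have length greater than $\theta_0d$ and depth $O(\log(2/d))$.

For $k\ge1$, define
$$\tau_k(u,\beta)=\partial_\beta^kF_\beta(y)\big|_{y=D_\beta(u)}.$$
The path is held fixed during differentiation. Two paths that code the same endpoint do so at every temperature, so the definition is unambiguous.

**Lemma 1 (Regularity).** *For bounded decoders, the functions $\beta\mapsto F_\beta(y)$ are holomorphic and locally uniformly bounded on a common connected complex neighborhood of $(0,\infty)$. Each $\tau_k$ vanishes at $u=0,1$. It is bounded and Hölder continuous with exponent $0.9$ on $\mathbb T\times I^+$, with constants that may also depend on $k$.*

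*Proof.* Up to an additive constant, the permitted logit vectors form a compact set. Every positive $\beta$ therefore has a complex disc on which all token probabilities are holomorphic and have modulus at most some $\theta'<1$. On this disc, (1) converges geometrically. This proves the first assertion, and Cauchy's estimates bound $\tau_k$. The first and last paths have constant code points $0$ and $1$.

Let a superscript $a$ denote the decoder started at prefix $a$. Then
$$F_\beta(ay)=F_\beta(a11\cdots)+P_\beta(a)F^a_\beta(y).\tag{4}$$
Since $\log P_\beta(a)$ is a sum of $|a|$ terms with bounded derivatives,
$$|\partial_\beta^kP_\beta(a)|\le C_k(1+|a|)^kP_\beta(a).\tag{5}$$
Thus $\tau_k$ varies by at most $C_k(1+|a|)^kP_\beta(a)$ on the closed cell of $a$. An interval of length $d$ meets $O(1)$ cells of the tiling above. On that interval, $\tau_k$ varies by at most $C_kd\log^k(2/d)\le C_k'd^{0.9}$.

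Finally, changing $\beta$ by $t$ along a fixed path changes both its code point and its $k$th derivative by $O_k(|t|)$. This gives joint Hölder continuity. □

If $J$ is the cell of $a$ and $u_J$ is its left endpoint, differentiating (4) gives
$$\tau_1(u_J+|J|z,\beta)=(\text{an affine function of }z)+|J|\,\tau_1^a(z,\beta),\qquad0\le z\le1.\tag{6}$$

**Freezing the tail.** Given $n$, replace every next-token law after the first $n$ tokens by a fair coin. Let $\sigma$ be the velocity $\tau_1$ of this bounded decoder. From now on, $\tau_k$ refers to the original decoder. Applying (6) at depth $n$ gives
$$|\sigma-\tau_1|\le C\theta^n.\tag{7}$$

Fix a base value $\beta_0$. Let $\chi_\beta$ map each depth-$n$ cell at $\beta_0$ increasingly and affinely onto the same cell at $\beta$. Extend it by $\chi_\beta(x+1)=\chi_\beta(x)+1$, and put $\psi_\beta=\chi_\beta^{-1}$. Then $\partial_\beta\chi_\beta(x)=\sigma(\chi_\beta(x),\beta)$.

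The slopes of $\chi_\beta$ are $P_\beta(a)/P_{\beta_0}(a)$. For $\beta,\beta_0\in I^+$ with $|\beta-\beta_0|\le2w$ and $wn\le1$, Lemma 1 and (5) give
$$\partial_x\chi_\beta=1+O(wn),\qquad|\partial_\beta^k\chi_\beta|\le C,\qquad\operatorname{Lip}_x(\partial_\beta^k\chi_\beta)\le Cn^k\quad(k=1,2).\tag{8}$$

**Moving averages.** Put $A_\rho g(x)=\rho^{-1}\int_0^\rho g(x+z)\,dz$. If $|g|\le1$, then $A_\rho g$ is $(2/\rho)$-Lipschitz, and
$$\Big|\int_J(g-A_\rho g)\Big|\le\rho\quad\text{for every interval }J.\tag{9}$$
Function norms are taken on $\mathbb T$.

### A.2 Different lanes have different velocities

Two paths cannot keep a lattice spacing at every temperature, because cooling concentrates the decoder on the greedy path. Analyticity makes this observation quantitative.

**Lemma 2 (Separation).** *For a regular decoder, $1\le j<K$, and $\kappa>0$, the set*
$$\{(u,\beta)\in\mathbb T\times I^+:\ |\tau_1(u+j/K,\beta)-\tau_1(u,\beta)|\le\kappa\}$$
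*has area at most $C\kappa^c$.*

*Proof.* Put $\Delta_k(u,\beta)=\tau_k(u+j/K,\beta)-\tau_k(u,\beta)$.

*Some derivative is large.* We claim that there are constants $k_0,c_0>0$ such that
$$\max_{1\le k\le k_0}|\Delta_k(u,\beta)|\ge c_0\quad\text{everywhere on }\mathbb T\times I^+.\tag{10}$$
Otherwise, there are regular decoders with the same parameters, values $\beta_m\in I^+$, and paths $y_m,y_m'$ such that $\varphi_m(\beta)=F_\beta(y_m')-F_\beta(y_m)$ satisfies
$$\varphi_m(\beta_m)\in\{1/K,\dots,(K-1)/K\},\qquad|\varphi_m^{(k)}(\beta_m)|\le1/m\quad(1\le k\le m).$$
By Lemma 1, Montel's theorem, and the identity theorem, a subsequence converges on all of $(0,\infty)$ to a constant $\alpha\in(0,1)$.

Choose $d$ with $\theta^d<1/K$. Since $F_{\beta_m}(y_m')\ge1/K$, the path $y_m'$ does not begin with $d$ ones. Definition 1(ii) gives, for every $\beta>0$,
$$F_\beta(y_m')\ge P_\beta(1^d)\ge1-dVe^{-\gamma\beta}.$$
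There are two cases.

- The number of initial ones in $y_m$ is unbounded. Along a further subsequence, $F_\beta(y_m)\to0$ for each fixed $\beta$. Hence $\alpha\ge1-dVe^{-\gamma\beta}$ for all $\beta$.
- That number is always less than some $d'$. Then $F_\beta(y_m)\ge1-d'Ve^{-\gamma\beta}$. Hence $\alpha\le d'Ve^{-\gamma\beta}$ for all $\beta$.

Letting $\beta\to\infty$ gives a contradiction in both cases. This proves (10).

*Area estimate.* Put $\kappa_1=\kappa$ and $\kappa_{k+1}=\kappa_k^{1/4}$. We may assume $\kappa<1$ and $\kappa_{k_0}<c_0$. By (10), the set in the lemma is covered by the sets
$$E_k=\{|\Delta_1|\le\kappa,\ |\Delta_k|\le\kappa_k,\ |\Delta_{k+1}|>\kappa_{k+1}\},\qquad1\le k<k_0.$$
Fix $k$ and write $\eta=\kappa_{k+1}$. On $E_k$, both $|\Delta_1|$ and $|\Delta_k|$ are at most $\eta^4$.

Cover the domain by $O(\eta^{-4})$ squares of side $\eta^2$. In one square, let $v$ be the value of $\tau_1$ at any fixed point of the domain. Suppose that $p=(u,\beta)$ and $p+t(v,1)$ lie in this square and in $E_k$.

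At inverse temperature $\beta+t$, the two paths decoded at $p$ have code points
$$u+tv+O(\eta^{3.8})\quad\text{and}\quad u+j/K+tv+O(\eta^{3.8})\pmod1.$$
Taylor expansion along these paths, followed by Hölder continuity, gives
$$\Delta_k(p+t(v,1))=\Delta_k(p)+t\Delta_{k+1}(p)+O(\eta^{3.4}).$$
Consequently $|t|\le C\eta^{2.4}$. Integrating over lines of direction $(v,1)$ shows that $E_k$ occupies at most a fraction $C\eta^{0.4}$ of the square. Summing over squares and over $k$ proves the lemma. □

### A.3 Velocities are rough at every scale

We show that the velocity rarely respects additive relations. The proof finds a hole of fixed relative size in every square.

**Lemma 3 (Roughness).** *Freeze a regular decoder at depth $n$. Fix $\beta\in I^+$ and $u\in\mathbb R$, and write*
$$\Phi(s,t)=\sigma(u+s+t,\beta)-\sigma(u+s,\beta)-\sigma(u+t,\beta)+\sigma(u,\beta).$$
*If $0<R\le1/2$, $0<\delta<1$, and $\delta R\ge\theta^n$, then*
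$$E=\{(s,t)\in[-R,R]^2:|\Phi(s,t)|\le\delta R\}$$
*has area at most $C\delta^cR^2$.*

*Proof.* We find constants $b\in\mathbb N$ and $C_1$ with the following property. When a square in $[-R,R]^2$ of side $\rho\ge C_1\delta R$ is divided into $b^2$ equal subsquares, one subsquare misses $E$. Iterating through $\log_b(1/\delta)-O(1)$ scales then proves the lemma, since each scale retains at most a fraction $1-b^{-2}$ of the area.

*Restriction to three cells.* Fix such a square. Choose cells $J_1,J_2$ inside the ranges of $u+s$ and $u+t$, with lengths in $(\theta_0\rho/2,\rho/2]$. Let $m_1,m_2$ be their midpoints, and put $d=\min(|J_1|,|J_2|)/4$. Choose a cell $J_3$ containing $m_1+m_2-u$, with length in $(\theta_0d,d]$.

The parallelogram
$$\Pi=\{(s,t):|u+s-m_1|\le d,\ u+s+t\in J_3\}$$
has fixed angles and sides comparable to $\rho$. On it, $u+s\in J_1$ and $u+t\in J_2$. Equation (6) and Lemma 1, applied to the frozen decoder, give $\Phi=\Phi_0+\Phi_1$ on $\Pi$, where $\Phi_0$ is affine and
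$$|\Phi_1|\le C\rho,\qquad|\Phi_1(p)-\Phi_1(p')|\le C\rho\,(|p-p'|/\rho)^{0.9}.\tag{11}$$

*A point where $\Phi$ is large.* For large $C_1$, we have $|J_3|>\theta^n$, so the prefix $a$ of $J_3$ has length less than $n$. By Definition 1(i), the probability of a most likely token at $a$ has $\beta$-derivative at least $\theta_0^2\gamma$. This derivative is the difference of the values of $\sigma^a$ at the endpoints of that token's interval. Hence $M=\max_z|\sigma^a(z,\beta)|\ge\theta_0^2\gamma/2$.

Let $z$ attain the maximum, and put $\zeta=\min(z,1-z)$. Since $\sigma^a$ vanishes at $0$ and $1$,
$$|\sigma^a(z-\zeta,\beta)-2\sigma^a(z,\beta)+\sigma^a(z+\zeta,\beta)|\ge M.$$
Choose $(s_0,t_0)$ so that $u+s_0=m_1$ and $u+s_0+t_0$ has relative position $z-\zeta$ in $J_3$. The four points obtained by adding $0$ or $\zeta|J_3|$ to each coordinate lie in $\Pi$. By (6), the alternating sum of $\Phi$ over these points has absolute value at least $M|J_3|$. Therefore
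$$\max_\Pi|\Phi|\ge c_1\rho,\tag{12}$$
where $c_1>0$ does not depend on $b$ or $C_1$.

*Existence of a hole.* Suppose that $E$ meets every subsquare. For large $b$, every point of $\Pi$ is within $C\rho/b$ of $E\cap\Pi$. On $E\cap\Pi$, we have $|\Phi_0|\le C\rho$. Thus
$$\rho|\nabla\Phi_0|\le C\max_\Pi|\Phi_0|\le C\rho+C\rho|\nabla\Phi_0|/b,$$
which gives $|\nabla\Phi_0|\le C$ for large $b$. With (11), this yields $\max_\Pi|\Phi|\le\delta R+C\rho b^{-0.9}$. For large enough $b$ and $C_1$, this contradicts (12). □

### A.4 Products of translates remain oscillatory

Roughness now gives the step that would fail for linear motion. Below, $L_0$ is a sufficiently large constant.

**Lemma 4 (Persistence of oscillation).** *Freeze a regular decoder at depth $n$. Let $L\ge\max(n,L_0)$ and $L^8\le N\le\theta^{-n}$. Put $w=L^{-4}$ and $R=L^7/N$. For measurable $g:\mathbb T\to[-1,1]$, define*
$$g_{\beta,t}(u)=g(\psi_\beta(u))\,g(\psi_\beta(u+t)).$$
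*If $\beta$ is uniform on $[\beta_0,\beta_0+w]\subset I^+$ and $t$ is independently uniform on $[-R,R]$, then*
$$\mathbb E_{\beta,t}\|A_Rg_{\beta,t}\|_2^2\le\|A_{L/N}g\|_1+CL^{-c}.$$

*Proof.* *Change of variables.* Let $\mu$ be the law of independent variables $(u,s,t)$, where $u$ is uniform on $\mathbb T$, $t$ is as above, and $s$ is the difference of two independent uniforms on $[0,R]$. The left side is the expectation, over $\beta$ and $\mu$, of the product of $g\circ\psi_\beta$ at the four points $u,u+s,u+t,u+s+t$.

For each $\beta$, substitute
$$(u,s,t)\longmapsto\big(\psi_\beta(u),\ \psi_\beta(u+s)-\psi_\beta(u),\ \psi_\beta(u+t)-\psi_\beta(u)\big).$$
By (8), this bijection has Jacobian $1+O(wn)$ and multiplies $s$ and $t$ by factors $1+O(wn)$. It therefore changes $\mu$ by $O(wn)$ in total variation. Calling the new variables $(x,s,t)$, the left side becomes
$$\mathbb E_\mu\big[g(x)g(x+s)g(x+t)\ \mathbb E_\beta\,g(z(\beta))\big]+O(wn),\tag{13}$$
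where $z(\beta)$ solves
$$H(\beta,z):=\chi_\beta(z)-\chi_\beta(x+s)-\chi_\beta(x+t)+\chi_\beta(x)=0.$$

*Motion of the fourth point.* Put $z_0=z(\beta_0)=x+s+t$ and $\Phi=\partial_\beta H(\beta_0,z_0)$. This is the expression in Lemma 3, with $u=x$ and inverse temperature $\beta_0$. Pairing terms of $H$ and using (8) gives
$$|\partial_\beta H(\beta,z_0)|\le CnR,\qquad|\partial_\beta^2H(\beta,z_0)|\le Cn^2R.$$
The difference quotients of $H$ in $z$ are $1+O(wn)$, and $\partial_\beta H$ is $Cn$-Lipschitz in $z$. Hence $|z(\beta)-z_0|\le CwnR$, the function $z$ is Lipschitz, and almost everywhere
$$z'(\beta)=-(1+O(wn))\big(\Phi+O(wn^2R)\big).$$

By Lemma 3 with $\delta=1/L$, we have $|\Phi|>R/L$ outside a set of $\mu$-measure $CL^{-c}$. Since $wn^2\le L^{-2}$, outside that set $z'=-\Phi\,(1+O(1/L))$.

The law of $z(\beta)$ is then within $O(1/L)$ in total variation of the uniform law on its range. That range has length at least $wR/(2L)=L^2/(2N)$. Equation (9) yields
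$$|\mathbb E_\beta\,g(z(\beta))|\le\mathbb E_\beta|A_{L/N}g(z(\beta))|+C/L.$$
Insert this in (13) and undo the substitution. The point $z(\beta)$ becomes $\psi_\beta(u+s+t)$, whose law on $\mathbb T$ is within $O(wn)$ of uniform. The lemma follows. □

### A.5 Removing the lanes one at a time

We next bound a product of lane functions that have a common finest scale. The decoder remains regular and frozen at depth $n$.

Let $\alpha_1,\dots,\alpha_K$ list $0,1/K,\dots,(K-1)/K$ in any order. Given $\beta_0$ and $w=L^{-4}$, put
$$x_r(S,\beta)=\psi_\beta(S+\alpha_r),\qquad Q(S_0)=[S_0,S_0+w]\times[\beta_0,\beta_0+w].$$
Call a square *$L$-separated* if, at each of its points, the $K$ numbers $\sigma(S+\alpha_r,\beta)$ differ pairwise by at least $1/L$. An *$N$-function* is an $N$-Lipschitz function with values in $[-1,1]$.

For $1\le k\le K$, define
$$U_k(g;\beta_0,L,N)=\int_0^1\mathbf 1\{Q(S_0)\text{ is }L\text{-separated}\}\ \sup\Big|\operatorname*{avg}_{Q(S_0)}g_0(\beta)\,g(x_1)\prod_{r=2}^kg_r(x_r)\Big|\,dS_0.$$
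The supremum is over $N$-functions $g_0$ on $\mathbb R$ and $g_2,\dots,g_k$ on $\mathbb T$. They may be chosen separately for each square.

**Proposition 1 (One-scale estimate).** *Suppose that $L\ge\max(n,L_0)$, $L^{8^k}\le N\le4^{-k}\theta^{-n}$, and $[\beta_0-2w,\beta_0+2w]\subset I^+$. Every $N$-function $g$ on $\mathbb T$ satisfies*
$$U_k(g;\beta_0,L,N)\le C\big(\|A_{L/N}g\|_1+1/L\big)^c.$$

*Proof.* We use induction on $k$, keeping all exponents $c$ at most one.

*One lane.* Fix $\beta$ and let $S$ be uniform on $[S_0,S_0+w]$. The law of $x_1$ is within $O(wn)$ of uniform on an interval of length at least $w/2$. By (9),
$$|\mathbb E_S\,g(x_1)|\le\mathbb E_S|A_{L/N}g(x_1)|+O\big(wn+L/(Nw)\big).$$
Averaging over $\beta$ and $S_0$ gives $U_1\le\|A_{L/N}g\|_1+C/L$.

*Smaller squares.* Let $k\ge2$, so that $N\ge L^{64}$. Put
$$L'=4L^7,\qquad N'=4N,\qquad w'=(L')^{-4},\qquad R=L'/N'=L^7/N.$$
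Since $L'\le L^8$, these parameters satisfy the hypotheses for $k-1$ at every base value $\beta'\in[\beta_0,\beta_0+w]$.

Fix a separated square $Q$ and an admissible integrand $\Theta$, and write $g_1=g$. Let $Q'$ be a square of side $w'$ whose lower corner $(S',\beta')$ is uniform in $Q$. Then
$$\operatorname*{avg}_Q\Theta=\mathbb E\Big[\mathbf 1\{Q'\subset Q\}\operatorname*{avg}_{Q'}\Theta\Big]+O(w'/w).\tag{14}$$
Every $Q'\subset Q$ is $L$-separated, and hence $L'$-separated.

Fix such a $Q'$. Let $x_r'$ be the lane coordinates with base value $\beta'$. Then $g_r(x_r)=\widetilde g_r(x_r')$, where $\widetilde g_r=g_r\circ\psi_{\beta'}$ is $2N$-Lipschitz.

*A direction that fixes lane $k$.* Put $v_r=\sigma(S'+\alpha_r,\beta')$. Suppose both coordinates of $p$ and of $p+(d_1,d_2)$ are within $2w'$ of those of the corner. Applying (8) with base value $\beta'$ gives
$$x_r'(p+(d_1,d_2))-x_r'(p)=d_1-v_rd_2+O\big(w'n(|d_1|+|d_2|)\big).$$
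Set
$$\omega=\frac{(v_k,1)}{v_k-v_1},\qquad a_r=\frac{v_k-v_r}{v_k-v_1}.$$
Separation gives $|\omega|\le CL$. Also $a_1=1$ and $a_k=0$.

For $|t|\le R$, we have $|t\omega|/w'=O(1/L)$. Translating by $t\omega$ thus changes a bounded average over $Q'$ by $O(1/L)$. Moreover, $Nw'n\cdot LR\le1/L$, so for $p\in Q'$,
$$\widetilde g_r(x_r'(p+t\omega))=\widetilde g_r(x_r'(p)+a_rt)+O(1/L).\tag{15}$$

*Cauchy–Schwarz.* Let $\Theta_0$ be $\Theta$ with the factor of lane $k$ omitted. Average $\Theta$ over translations by $t\omega$, with $t$ uniform on $[0,R]$. By (15), the omitted factor is unchanged up to $O(1/L)$. Cauchy–Schwarz removes it, and one more translation gives
$$\Big|\operatorname*{avg}_{Q'}\Theta\Big|^2\le2\,\mathbb E_{t\in[-R,R]}\Big|\operatorname*{avg}_{p\in Q'}\Theta_0(p)\Theta_0(p+t\omega)\Big|+C/L.$$
By (15), the product on the right equals, up to $O(1/L)$,
$$\big[g_0(\beta)g_0(\beta+t\omega_2)\big]\ g_{\beta',t}(x_1')\prod_{r=2}^{k-1}\big[\widetilde g_r(x_r')\,\widetilde g_r(x_r'+a_rt)\big].$$
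Each bracket is an $N'$-function. So is $g_{\beta',t}$, which does not depend on $S'$ or on the functions in the supremum.

Return to (14), take the supremum, and integrate over $S_0$. The corner $(S',\beta')$ becomes uniform on $\mathbb T\times[\beta_0,\beta_0+w]$. Jensen's inequality gives
$$U_k(g;\beta_0,L,N)^2\le2\,\mathbb E_{\beta',t}\,U_{k-1}(g_{\beta',t};\beta',L',N')+C/L.$$
By induction and concavity, the right side is at most $C(\mathbb E_{\beta',t}\|A_Rg_{\beta',t}\|_1+1/L)^c$. Lemma 4 bounds the inner expectation by $(\|A_{L/N}g\|_1+CL^{-c})^{1/2}$. Decreasing $c$ completes the induction. □

### A.6 Summing over scales

Subtracting the released lattice removes the coarse scales. Only $O(T)$ finer scales remain, and Proposition 1 controls each of them.

*Proof of Theorem 1.* If $h\ge T$, the left side of (2) is zero. Assume $h<T$.

*Parameters.* Put
$$L=\theta^{-h/(8^K+1)},\qquad j_0=\lceil8^K\log_2L\rceil.$$
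Choose an integer $j_1=O(T)$ with $j_1\ge j_0$ and $V^T2^{-j_1}\le\theta^T\le1/L$. Let $C_2\ge4$ be the constant specified below. Choose an integer $n=O(T)$ with $n\ge T$ and $C_22^{j_1}\le4^{-K}\theta^{-n}$.

It suffices to prove the bound $CTL^{-c}$ with $c\le1$. This is trivial if $L<\max(n,L_0)$, so assume otherwise. Cover $I$ by consecutive windows $[\beta_0,\beta_0+w]$, where $w=L^{-4}$.

*Reduction within a window.* Let $\bar f_r$ be the conditional expectation of $f_r$ given the first $h$ tokens, computed at $\beta_0$. Within the window, the probability of each continuation to length $T$ changes by a factor $1+O(wT)$. Thus
$$\mathbb E_\beta\prod_rf_r(\widehat Y^r)=\mathbb E_\beta\prod_r\bar f_r(Y^r)+O(1/L).$$
Since $n\ge T$, the point $x_r$ lies in the $\beta_0$-cell of the first $T$ tokens of lane $r$. Replace the $f_r$ by the $\bar f_r$ one at a time. Up to $O(1/L)$, the difference in (2) is then twice a sum of $K$ expressions
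$$\Lambda(\beta)=\int_0^1\prod_rd_r(x_r)\,dS.$$
Here $|d_r|\le1$, and each $d_r$ is constant on depth-$T$ cells at $\beta_0$. One of the $d_r$ has mean zero on every depth-$h$ cell at $\beta_0$.

Let $\Lambda_j$ be $\Lambda$ with each $d_r$ replaced by $A_{2^{-j}}d_r$. Each $d_r$ has at most $V^T$ jumps, and each $x_r$ has density at most two. Hence
$$|\Lambda-\Lambda_{j_1}|\le CV^T2^{-j_1}\le C/L.$$
The mean-zero factor has integral at most $2\theta^h$ in absolute value over every interval. Hence
$$|\Lambda_{j_0}|\le2\theta^h2^{j_0}\le4/L.$$

*One intermediate scale.* For $j_0\le j<j_1$, the difference $\Lambda_{j+1}-\Lambda_j$ is twice a sum of $K$ terms. After relabeling lanes, each has the form
$$\Gamma(\beta)=\int_0^1g(x_1)\prod_{r=2}^Kg_r(x_r)\,dS,\qquad g=\tfrac12\big(A_{2^{-j-1}}d_1-A_{2^{-j}}d_1\big).$$
All factors are $2^{j+2}$-functions. By (8), the $x_r$ are $O(1)$-Lipschitz in $\beta$. Extend $\Gamma$ constantly on each side of the window. It is then an $N$-function for $N=C_22^j$, with $C_2$ a suitable constant.

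Equation (9) gives $\|A_{L/N}g\|_1\le C/L$. Let $\pi(\beta_0)$ be the measure of those $S_0\in[0,1]$ for which $Q(S_0)$ is not $L$-separated. Taking $g_0=\Gamma$ in Proposition 1 yields
$$\frac1w\int_{\beta_0}^{\beta_0+w}\Gamma(\beta)^2\,d\beta\le U_K(g;\beta_0,L,N)+\pi(\beta_0)\le CL^{-c}+\pi(\beta_0).\tag{16}$$

*Summation.* Suppose a square is not $L$-separated. By (7) and Lemma 1, some two velocities $\tau_1(S+\alpha_r,\beta)$ differ throughout that square by at most
$$1/L+C\theta^n+Cw^{0.9}\le C/L.$$
Lemma 2 therefore gives $\sum_{\beta_0}w\,\pi(\beta_0)\le CL^{-c}$.

Fix a scale $j$ and one of the $K^2$ positions in the two telescoping sums. Summing (16) over windows and applying Cauchy–Schwarz gives
$$\sum_{\beta_0}\int_{\beta_0}^{\beta_0+w}|\Gamma(\beta)|\,d\beta\le CL^{-c}.$$
There are $O(T)$ such choices. Their total is at most $CTL^{-c}$, which proves (2). □

### A.7 Batch success and extracted answers

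*Proof of Corollary 1.* Apply Theorem 1 with every $f_r$ equal to the failure indicator. The choice of $h$ makes the right side of (2) at most $\varepsilon^2$. By Markov's inequality, lattice and released pass@K differ by at most $\varepsilon$ outside a set of measure at most $\varepsilon$.

Let $Z_h^r$ be the forecast in lane $r$. The released lattice fails with probability $\mathbb E_\beta\prod_r(1-Z_h^r)$. Expand the product about $(s,\dots,s)$. Its linear terms have mean zero. On $[0,1]^K$, its pure second derivatives vanish and its mixed second derivatives are bounded by one. Therefore
$$\Big|\mathbb E_\beta\prod_r(1-Z_h^r)-(1-s)^K\Big|\le\sum_{r<r'}\mathbb E_\beta\big|(Z_h^r-s)(Z_h^{r'}-s)\big|\le\binom K2\operatorname{Var}_\beta(Z_h).$$
This proves (3). □

*Proof of Corollary 2.* For each of the $M^K$ answer tuples, let $f_r$ indicate its $r$th entry. Sum (2) over the tuples. □

### A.8 Rules that recover the code point

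The lower bounds use a periodic set of code points. The rule estimates the temperature, reconstructs the code point, and tests membership in that set.

*Proof of Theorem 2.* *Ideal rules.* For an integer $m\ge1$, put
$$\mathcal A_m=\{u:(mu)\bmod1<1/K\}.$$
If $m\equiv1\pmod K$, exactly one lattice point lies in $\mathcal A_m$. If $m\equiv0\pmod K$, either all or none do. The corresponding hit probabilities are $1$ and $1/K$. In any interval $J$, the relative measure of $\mathcal A_m$ is $1/K+O(1/(m|J|))$.

*Reconstruction.* For a path $y$, put $M(b)=\partial_b\log P_b(y_{\le T})$. Its derivative is minus the sum of the conditional logit variances. Definition 1(i) gives $M'(b)\le-cT$ on $I$.

Let $\widehat\beta$ minimize $|M|$ over $I$. Under $P_\beta$, the variable $M(\beta)$ is a sum of $T$ martingale differences bounded by $B$. Since $cT|\widehat\beta-\beta|\le2|M(\beta)|$, we obtain $\mathbb E_\beta|\widehat\beta-\beta|^2\le C/T$.

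Define $\widehat U=F_{\widehat\beta}(y_{\le T}11\cdots)$. This is a function of the first $T$ tokens alone. If $y=D_\beta(U)$ with $U$ uniform, Lemma 1 gives $|\widehat U-U|\le C|\widehat\beta-\beta|+\theta^T$. Hence $\mathbb E_\beta|\widehat U-U|^2\le C/T$.

*Part (i).* Choose $m\in[T^{1/4},T^{1/4}+K]$ in each of the two residue classes above. Declare success when $\widehat U\in\mathcal A_m$. The set $\mathcal A_m$ has $2m$ boundary points on $\mathbb T$. For any $\delta>0$, the rule therefore disagrees with the event $U\in\mathcal A_m$ with probability at most
$$4m\delta+C/(T\delta^2).$$
Taking $\delta=T^{-5/12}$ makes this $O(T^{-1/6})$. A union bound over lanes gives the stated values of $p_{\rm lat}$.

If $h\le c\log T$ with $c$ small enough, every depth-$h$ cell has length at least $\theta_0^h\ge T^{-1/12}$. The relative measure of $\mathcal A_m$ in each cell is then $1/K+O(T^{-1/6})$. Together with the disagreement bound, this gives $\mathbb E_\beta|Z_h-1/K|=O(T^{-1/6})$.

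*Part (ii).* Use the prescribed $\beta$ in place of $\widehat\beta$, so that $|\widehat U-U|\le\theta^T$. Choose $m\in[\theta^{-T/2},\theta^{-T/2}+K]$ in each residue class. The disagreement probability is $O(\theta^{T/2})$. For $h\le cT$ with $c$ small enough, every depth-$h$ cell has length at least $\theta^{T/4}$. The same argument gives all the assertions with error $O(\theta^{T/4})$. □
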